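\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title[The range of the projection method]
{The frequency range of the projection method for some damped wave equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{65N25 (35L05 35P20 34E20)}
\keywords{Damped wave equation, Projection method, Eigenvalue approximation, Spectral instability, Gevrey classes.}

\begin{document}

\begin{abstract}
We study the projection of the damped wave equation on a square onto $N\times N$ undamped modes, for dampings that depend on one variable. On bounded sets of $C^k$ dampings and for a small fixed tolerance, the computed spectrum is uniformly accurate up to frequencies of order $(\log N)^2$ and no further. No deterministic method using $N$ linear measurements of the damping does better. When eigenvalues are counted with multiplicity, accuracy up to frequency $N-O(1)$ holds for every damping whose even periodic extension is Gevrey of order $s<2$, and fails for some positive damping of each order $s>2$. For a string with damping bounded by a large $M$, and a tolerance equal to a small multiple of $M$, the number of modes to discard is in the worst case exponential in $M$.
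\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\Sigma$ and $\Sigma'$ be two lists of eigenvalues, repeated according to algebraic multiplicity. We say that they \emph{agree within $\e$ up to frequency $\Lambda$} if there is a one-to-one pairing between a part of $\Sigma$ and a part of $\Sigma'$ such that
\begin{equation}\label{agree}
\begin{array}{l}
\mbox{partners are at distance at most $\e$, and}\\
\mbox{every element $z$ of either list with $|\im z|\le\Lambda$ has a partner.}
\end{array}
\end{equation}
When $\Sigma$ is the spectrum of a dissipative system and $\Sigma'$ is that of a discretization, $\Lambda$ measures how much of the computation can be trusted.

For damped waves this matters because the decay of the energy involves eigenvalues of all frequencies (see \cite{CZ,Leb}, and \cite{AL} for computations in the plane). Ammari and Castro \cite{AC} studied the projection onto the first $N$ modes of the undamped system. Convergence of such projections at a fixed eigenvalue goes back to Osborn \cite{Os}; see also \cite{St}. It is proved in \cite[Theorem 3.1]{AC} that the error is uniformly small for all but the last $r$ frequencies, with $r$ independent of $N$. The hypotheses include a Riesz basis of eigenvectors and gaps larger than twice the norm of the damping operator. The gaps isolate the eigenvalues from one another, so that \eqref{agree} is the natural form of this conclusion when there are no gaps. The authors suggest that the gap condition can be relaxed. They also run the method on the square, where their theorem does not apply.

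The number of reliable eigenvalues has been studied for self-adjoint problems, where it is a power of the number of unknowns for finite elements \cite{Zh}. For dissipative problems, Colbrook and Marletta \cite{CM} recently proved that domain truncation of Schr\"odinger operators with a dissipative barrier detects each fixed point of the essential spectrum. Liu, Lu and Zhang \cite{LLZ} showed that a Galerkin scheme on a rectangle may lose uniform exponential stability when the basis does not diagonalize the undamped operator. We know of no earlier result that gives the range $\Lambda$ of the projection method in two dimensions.

A heuristic computation suggests what to expect on the square with a damping $a(x)$. At frequency $\tau$ there are waves, almost parallel to the $y$ axis, whose wave number in $x$ is of order $\sqrt\tau$. They need a time of order $\sqrt\tau$ to cross the square. During this time the variations of $a$ change their relative amplitudes by factors $e^{c\sqrt\tau}$. A $C^k$ damping may have a component of size about $N^{-k}$ that the discretization does not see. The reflection from this component is a negative power of $N$, and it should matter once
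$$
\sqrt\tau\gtrsim\log N .
$$

We prove that this is the exact threshold for dampings that depend on $x$ only. Suppose that the cosine coefficients of $a$ are summable with a subadditive weight $e^{w(n)}$, where $w(n)=o(\sqrt n)$. Then, uniformly on bounded sets of such dampings and for small fixed $\e$, the range of the method with $N\times N$ modes is
$$
\Lambda\asymp\big(w(N)+\log N\big)^2 .
$$
For finite smoothness, only about $(\log N)^4$ of the $2N^2$ undamped frequencies lie in this range. Any range of larger order also fails, in the sense of \eqref{agree} and for infinitely many $N$, for a single generic positive damping. In the other direction, the one-dimensional range $N-r$ is recovered when $w(n)/\sqrt n\to\infty$. We also show that for $C^k$ dampings no other deterministic method based on linear measurements has a range of larger order, and that for the string the gap condition can be removed only at a cost exponential in the size of the damping.

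Several of the ideas are known in other settings. The instability of the spectrum of $-h^2\partial_x^2+iV$ is the subject of \cite{Da,Re,Ha}. In particular, Redparth \cite{Re} showed that an arbitrarily small jump in a linear potential changes the limiting spectrum, and Hager \cite{Ha} treated exponentially small random perturbations. Our perturbation must be a real smooth damping with no effect on the discrete problem. We obtain it from the fact that an oscillating potential acts at second order like a non-oscillating one (see \cite{DVW}). The positive result combines determinant estimates of the kind used in \cite{Sj} with the homotopy argument of \cite{BEK} for matrices.

Section \ref{s2} fixes the notation. In Section \ref{s3} we state the two main theorems and prove the positive one. Section \ref{s4} constructs the perturbations and proves the negative one. Section \ref{s5} treats the string, an explicit example on the square, and other numerical methods.

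\section{Abstract setting}\label{s2}

Let $a\in L^\infty(0,\pi)$ be real, and consider on $\Omega=(0,\pi)^2$ the equation
\begin{equation}\label{wave}
\partial_t^2u-\Delta u+2a(x)\partial_tu=0,\qquad u|_{\partial\Omega}=0 .
\end{equation}
Its generator has compact resolvent. Expansion in the functions $\sin ly$ writes it as the orthogonal sum, over $l\ge1$, of the operators
$$
\A^l_a=\A_0^l-\B,\qquad
\A_0^l=\begin{pmatrix}0&I\\ \partial_x^2-l^2&0\end{pmatrix},\qquad
\B=\begin{pmatrix}0&0\\0&2a\end{pmatrix}.
$$
They act on $H^1_0(0,\pi)\times L^2(0,\pi)$, with squared norm $\|u'\|^2+l^2\|u\|^2+\|v\|^2$. We also allow $l=0$, which is the damped string. A number $\lambda$ is an eigenvalue of $\A_a^l$ exactly when
\begin{equation}\label{ode}
u''=(\lambda^2+l^2+2\lambda a)u
\end{equation}
has a nonzero solution with $u(0)=u(\pi)=0$.

The operator $\A_0^l$ is skew-adjoint. Its eigenvalues $i\omega_k$ and an orthonormal basis of eigenvectors are given by
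$$
\omega_k={\rm sgn}(k)\sqrt{k^2+l^2},\qquad
V_k=\frac{\sin|k|x}{\sqrt\pi}\Big[\frac1{i\omega_k},1\Big],\qquad k\in\mathbb Z^* .
$$
We have $\|\B\|\le2\|a\|_\infty$. For any bounded operator $\mathcal C$, a Neumann series shows that
\begin{equation}\label{near}
\mbox{every eigenvalue of $\A_0^l-\mathcal C$ is within $\|\mathcal C\|$ of some $i\omega_k$.}
\end{equation}
Put $\hat a(n)=\frac1\pi\int_0^\pi a(x)\cos nx\,dx$ and $\bar a=\hat a(0)$. Then
\begin{equation}\label{matrix}
\langle\B V_k,V_j\rangle=\hat a(|k|-|j|)-\hat a(|k|+|j|).
\end{equation}

Let $P^N$ be the orthogonal projection onto the span of the $V_k$ with $|k|\le N$. We write $\Sigma^l(a)$ for the list of eigenvalues of $\A_a^l$, and $\Sigma_N^l(a)$ for that of $P^N\A_a^l$ on the range of $P^N$. The exact and computed spectra of \eqref{wave} are the unions, with multiplicity,
$$
\Sigma(a)=\bigcup_{l\ge1}\Sigma^l(a),\qquad \Sigma_N(a)=\bigcup_{1\le l\le N}\Sigma_N^l(a).
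$$
By \eqref{matrix}, the computed spectrum depends only on $\hat a(0),\dots,\hat a(2N)$.

A \emph{weight} is a nondecreasing subadditive function $w:[0,\infty)\to[0,\infty)$ with $w(0)=0$. We set
$$
\|a\|_w=\sum_{n\in\mathbb Z}|\hat a(n)|e^{w(|n|)},\qquad L_N=w(N)+\log N,
$$
and let $X_w$ be the Banach space of real functions with $\|a\|_w<\infty$. Note that $\|a\|_\infty\le\|a\|_w$. These spaces measure the regularity of the even $2\pi$-periodic extension of $a$. The weight $k\log(1+t)$ controls $k$ derivatives. The intersection of the corresponding spaces over all $k$ is the Fr\'echet space $X_\infty$ of functions with a smooth extension. The extension is Gevrey of order $s\ge1$ exactly when $a\in X_w$ for some $w(t)=ct^{1/s}$, $c>0$. If $X$ is one of these spaces, $X^+$ denotes its open subset of strictly positive functions.

\section{Numerical approximation of the spectrum}\label{s3}

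We first give a range in which the method is always accurate.

\begin{theorem}\label{th_pos}
Given $\e,M>0$, there are $c,r>0$ with the following property. If $w$ is a weight, $\|a\|_w\le M$ and $N\ge r$, then $\Sigma(a)$ and $\Sigma_N(a)$ agree within $\e$ up to frequency
$$
\min\{cL_N^2,\ N-r\}.
$$
For $w=0$ it is enough to assume $\|a\|_\infty\le M$.
\end{theorem}

The main result is that this range cannot be enlarged. The size of the error is given by
$$
\e_*(a)=\bar a-\inf_I\frac1{|I|}\int_Ia,
$$
where $I$ runs over the intervals $(0,x)$ and $(x,\pi)$ with $0<x<\pi$. This quantity is continuous for the uniform norm, and it is positive unless $a$ is constant. We denote by $D^\e$ the closed $\e$-neighborhood of a set $D$.

\begin{theorem}\label{th_neg}
Assume that:
\begin{itemize}
\item[(i)] either $X=X_w$ with $w(t)=o(\sqrt t)$ as $t\to\infty$, or $X=X_\infty$ and $L_N=\log N$;
\item[(ii)] $(\Lambda_N)$ is a sequence with $\limsup_{N\to\infty}\Lambda_N/L_N^2=\infty$.
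\end{itemize}
Then there is a dense $G_\delta$ subset of $X^+$ whose elements $a$ are nonconstant and have the following property. For every $0<\e<\e_*(a)$ there are infinitely many $N$ for which $\Sigma(a)$ and $\Sigma_N(a)$ do not agree within $\e$ up to frequency $\Lambda_N$.

More precisely, for every such $\e$ and every $n\ge1$, there are $N\ge n$ and an open disc $D$ such that
\begin{equation}\label{loss}
\overline D\subset\{\re z>-\bar a,\ |\im z|<\Lambda_N\},\qquad
\#\big(\Sigma(a)\cap D\big)>n\,\#\big(\Sigma_N(a)\cap D^\e\big).
\end{equation}
\end{theorem}

\begin{remark}
These dampings are bounded below by a positive constant, so \eqref{wave} is exponentially stable. By \eqref{loss}, the method loses all but an arbitrarily small proportion of the eigenvalues in $D$. The lost modes decay more slowly than the mean damping would suggest.
\end{remark}

The two theorems locate the regularity at which the conclusion of \cite{AC} extends to the square.

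\begin{corollary}\label{gevrey}
If the even periodic extension of $a=a(x)$ is Gevrey of order $1\le s<2$, then for each $\e>0$ there is $r$ such that $\Sigma(a)$ and $\Sigma_N(a)$ agree within $\e$ up to frequency $N-r$ for all $N\ge r$. For each $s>2$ there are a positive damping of Gevrey order $s$ and an $\e>0$ for which agreement fails, for infinitely many $N$, already up to frequency $N^{2/s}\log N$.
\end{corollary}

Indeed, for $s<2$ we have $L_N^2/N\to\infty$ and apply Theorem \ref{th_pos}. For $s>2$ we apply Theorem \ref{th_neg} with $w(t)=t^{1/s}$.

\medskip

The rest of this section proves Theorem \ref{th_pos}. We work with one value of $l\ge0$ at a time. Given $\beta>0$ and $\tau\in\mathbb R$, let
$$
I_\tau=\{k\in\mathbb Z^*:|\omega_k-\tau|\le27\beta\},\qquad m_\tau=\#I_\tau,\qquad k_\tau=\max_{k\in I_\tau}|k| .
$$
For $k\in I_\tau$ we have $k_\tau^2-k^2=\omega_{k_\tau}^2-\omega_k^2\le S$, where $S=108\beta(|\tau|+27\beta)$. Hence, if $I_\tau\neq\emptyset$,
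\begin{equation}\label{count}
m_\tau\le2+2\min\{\sqrt S,\ S/k_\tau\}.
\end{equation}

\begin{proposition}\label{block}
Assume that $2\|a\|_w\le\beta$, or that $w=0$ and $2\|a\|_\infty\le\beta$.
\begin{itemize}
\item[(a)] The list $\Sigma^l(a)$ has at most $3m_\tau$ elements in the disc $|z-i\tau|\le2\beta$.
\item[(b)] For $0<\e\le1$ there is $C_\e$, depending only on $\e$, with the following property. If $\Lambda\le N-50\beta$ and
\begin{equation}\label{crit}
w(N-k_\tau)+\log\frac{N-|\tau|}{\beta}\ge C_\e m_\tau
\quad\mbox{whenever $|\tau|\le\Lambda$ and $I_\tau\ne\emptyset$,}
\end{equation}
then $\Sigma^l(a)$ and $\Sigma^l_N(a)$ agree within $\e\beta$ up to frequency $\Lambda$.
\end{itemize}
\end{proposition}

We use the minimum modulus theorem \cite[Chapter I, Theorem 11]{Lev}. It states that if $f$ is holomorphic in $|z|\le2eR$, $f(0)=1$ and $0<\eta\le1$, then
\begin{equation}\label{cartan}
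\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|\zeta|=2eR}|f(\zeta)|
\end{equation}
for all $|z|\le R$ outside a family of discs whose radii add up to at most $4\eta R$.

\begin{proof}
Write $\A_0=\A_0^l$, $P=P^N$, $P^\perp=I-P$ and $U=P-P^\perp$. For $0\le t\le1$ let
$$
\B_t=\frac{1+t}2\,\B+\frac{1-t}2\,U\B U
=P\B P+P^\perp\B P^\perp+t\,(P\B P^\perp+P^\perp\B P).
$$
Then $\|\B_t\|\le\beta$. If $I_\tau$ is empty, \eqref{near} shows that no $\A_0-\B_t$ has an eigenvalue in $|z-i\tau|\le2\beta$. We therefore assume $m=m_\tau\ge1$.

\medskip
{\bf Step 1.} Reduction to a determinant. Let $\Pi$ be the orthogonal projection onto the span of the $V_k$ with $k\in I_\tau$. For $|z-i\tau|\le25\beta$, the diagonal operator $G=(z-\A_0)^{-1}(I-\Pi)$ is holomorphic in $z$ and has norm at most $1/(2\beta)$. Thus
$$
G_t=\sum_{n\ge0}(-G\B_t)^nG
$$
has norm at most $1/\beta$, and it inverts the compression of $z-\A_0+\B_t$ to the range of $I-\Pi$. The Schur complement
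$$
F_t(z)=\Pi(z-\A_0+\B_t)\Pi-\Pi\B_tG_t\B_t\Pi
$$
is an $m\times m$ matrix of norm at most $54\beta$. The zeros of its determinant are the eigenvalues of $\A_0-\B_t$, with their algebraic multiplicities, and elsewhere $F_t^{-1}=\Pi(z-\A_0+\B_t)^{-1}\Pi$ (see \cite{SZ}). At $z_*=i\tau+2\beta$ this inverse has norm at most $1/\beta$. So $f=\det(F_1/\beta)$ satisfies
$$
|f(z_*)|\ge1,\qquad |f(z)|\le54^m\quad\mbox{for }|z-z_*|\le22\beta .
$$
By Jensen's formula, $f$ has at most $m\log54/\log5.5\le3m$ zeros in $|z-z_*|\le4\beta$. This proves (a).

Now apply \eqref{cartan} to $f/f(z_*)$, with center $z_*$, $R=4\beta$ and $\eta=\e/100$. The diameters of the exceptional discs add up to less than $\e\beta/2$. Hence every connected subset of $\{|z-i\tau|\le2\beta\}$ of diameter at least $\e\beta/2$ contains a point where
\begin{equation}\label{lower}
|f(z)|\ge54^{-Hm},\qquad H=2+\log(150e/\e).
\end{equation}

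\medskip
{\bf Step 2.} Dependence on $t$. Let $|\tau|\le N-50\beta$, so that $k_\tau<N$. We show that
\begin{equation}\label{diff}
\|F_t(z)-F_1(z)\|\le4\beta\rho,\qquad \rho=\frac{4\beta\,e^{-w(N-k_\tau)}}{N-|\tau|}.
\end{equation}
Differentiation gives $\partial_tF_t=\widetilde E_t\,(P\B P^\perp+P^\perp\B P)\,E_t$, where
$$
E_t=\Pi-G_t\B_t\Pi=\sum_{n\ge0}(-G\B_t)^n\Pi,\qquad
\widetilde E_t=\Pi-\Pi\B_tG_t=\sum_{n\ge0}\Pi(-\B_tG)^n .
$$
Both operators have norm at most $2$. Let $W$ be the bounded diagonal operator with entries
$$
W_k=\exp w\big((\min\{|k|,N\}-k_\tau)_+\big).
$$
It equals $1$ on the range of $\Pi$ and $e^{w(N-k_\tau)}$ on the range of $P^\perp$. Subadditivity gives $W_j/W_k\le e^{w(||j|-|k||)}$. By \eqref{matrix} and Schur's test,
$$
\|W^{\pm1}\B_tW^{\mp1}\|\le2\|a\|_w\le\beta .
$$
If $w=0$, then $W=I$ and the bound $\beta$ holds as soon as $2\|a\|_\infty\le\beta$. The series above now give $\|WE_t\|\le2$ and $\|\widetilde E_tW\|\le2$. Moreover,
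$$
P^\perp E_t=-P^\perp W^{-1}G\,(W\B_tW^{-1})\,WE_t,\qquad
\|P^\perp G\|\le\frac1{N-|\tau|-25\beta}\le\frac2{N-|\tau|}.
$$
Thus $\|P^\perp E_t\|\le\rho$, and in the same way $\|\widetilde E_tP^\perp\|\le\rho$. This proves \eqref{diff}.

\medskip
{\bf Step 3.} The pairing. Let $K$ be the union of the spectra of $\A_0-\B_t$ over $0\le t\le1$. It is a closed subset of the strip $|\re z|\le\beta$. Take $z_0\in K$ with $\tau=\im z_0\in[-\Lambda,\Lambda]$.

If $z\in K$ and $|z-i\tau|\le2\beta$, then some $F_t(z)$ is singular. By \eqref{diff}, the least singular value of $F_1(z)/\beta$ is at most $4\rho$, so that $|f(z)|\le4\rho\,54^m$. With $C_\e=4(H+2)$, condition \eqref{crit} makes this smaller than the bound in \eqref{lower}. Therefore the component of $z_0$ in the compact set $K\cap\{|z-z_0|\le\e\beta/2\}$ does not reach the boundary circle. In a compact set, a component is the intersection of its open and closed neighborhoods. It follows that $z_0$ belongs to a compact, relatively open subset of $K$ contained in $|z-z_0|<\e\beta/2$.

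Cover $K\cap\{|\im z|\le\Lambda\}$ by finitely many such subsets, and make them disjoint by taking differences. Each has diameter at most $\e\beta$ and is separated from the rest of $K$ by a system of contours. The corresponding Riesz projection is continuous in $t$. So each subset contains the same number of eigenvalues for $t=0$ as for $t=1$.

For $t=1$ these are elements of $\Sigma^l(a)$. For $t=0$ the operator splits into two blocks, and the eigenvalues of the block on the range of $P^\perp$ satisfy $|\im z|>N-\beta$. The eigenvalues in our subsets are therefore those of $\Sigma_N^l(a)$. Pairing inside each subset proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_pos}]
Take $\beta=2M$, $c\le1/8$ and $r\ge50\beta$. By \eqref{near}, the blocks with $l>N$ have no eigenvalue with $|\im z|\le N-r$. For the other blocks we check \eqref{crit}, with $\min\{1,\e/\beta\}$ in place of $\e$. Let $|\tau|\le\min\{cL_N^2,N-r\}$. The constants $C$ below depend only on $\e$ and $M$.

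If $k_\tau\ge N/2$, then \eqref{count} gives $m_\tau\le C$. The left side of \eqref{crit} is at least $\log(r/\beta)$, so \eqref{crit} holds for large $r$.

If $k_\tau<N/2$, then $w(N-k_\tau)\ge w(N)/2$, and by \eqref{count} the right side of \eqref{crit} is at most $C(1+\sqrt c\,L_N)$. When $|\tau|\le N/2$, the left side is at least $L_N/2-C$. When $|\tau|>N/2$, we have $L_N^2>4N$, hence $w(N)\ge L_N/2$, and the left side is at least $L_N/4$. Since $L_N\ge\log r$, it suffices to choose first $c$ small and then $r$ large.
\end{proof}

\begin{remark}\label{twovar}
For $w=0$, the proof of Proposition \ref{block} does not use separation of variables. It applies to the whole square and to any bounded damping $a(x,y)$, with $m_\tau\le C(1+|\tau|)$. For such dampings the spectra therefore agree within $\e$ up to frequency $c\log N$ when $N$ is large.
\end{remark}

\section{Perturbations that leave the matrix unchanged}\label{s4}

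In this section $h$ is a fixed real cosine polynomial, and we perturb the damping $\alpha h$, where $\alpha>0$. For $0\le l<\tau$ we write
\begin{equation}\label{param}
\lambda=i\tau+\alpha z,\qquad \xi=\sqrt{\tau^2-l^2},\qquad g=\frac{\alpha\tau}{\xi},\qquad \eta=\frac{1+g}{\xi}.
\end{equation}
Equation \eqref{ode} with $a=\alpha h$ becomes
\begin{equation}\label{ode0}
u''=(-\xi^2+2i\xi g\,p_0)u,\qquad p_0=z+h(x)+\frac{\alpha}{2i\tau}\big(z^2+2zh(x)\big).
\end{equation}
Note that $\alpha/\tau\le g/\xi\le\eta$. We let $z$ vary in the disc $|z|<\|h\|_\infty+1$, and $x$ in the complex rhombus
$$
\mathcal R=\{x:|\re x-\pi/2|+|\im x|<3\}.
$$
The first lemma is the classical WKB construction along progressive paths (see \cite{Ol}). We include the proof because we need uniformity in all the parameters.

\begin{lemma}\label{wkb}
There are $\eta_0,C>0$, depending only on $h$, such that for $\eta\le\eta_0$ equation \eqref{ode0} has two independent solutions
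$$
u_\pm(x)=\exp\Big(\pm i\xi x\pm g\int_0^xp_\pm\Big),\qquad |p_\pm-z-h|\le C\eta,
$$
with $p_\pm$ holomorphic in $(x,z)$. If $i\tau+\alpha z\in\Sigma^l(\alpha h)$ and $|z|<\|h\|_\infty+1$, then $|\re z+\bar h|\le C\eta$.
\end{lemma}

\begin{proof}
The function $u_\pm$ solves \eqref{ode0} if $\pm p_\pm'+2i\xi(p_\pm-p_0)+gp_\pm^2=0$. With $p_\pm=p_0+q$, this follows from
$$
q(x)=\int_{\pi/2\pm3i}^x e^{\mp2i\xi(x-t)}\big(-p_0'\mp g(p_0+q)^2\big)(t)\,dt .
$$
Along the segment from the vertex $\pi/2\pm3i$ to $x\in\mathcal R$, the exponential has modulus at most $e^{-\sqrt2\,\xi|x-t|}$, whose integral is at most $1/\xi$. On the unit ball of bounded holomorphic functions of $(x,z)$, the right side thus has norm and Lipschitz constant at most $C\eta$. For small $\eta$ it has a fixed point with $|q|\le C\eta$.

The Wronskian of $u_\pm$ at $0$ has modulus $|2i\xi+g(p_++p_-)|\neq0$. Since $u_\pm(0)=1$, an eigenvalue must satisfy $u_+(\pi)=u_-(\pi)$. Taking moduli gives $\re\int_0^\pi(p_++p_-)=0$, and the last assertion follows.
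\end{proof}

Now fix $x_1\in(0,\pi)$ such that
$$
h_1:=\frac1{x_1}\int_0^{x_1}h<\bar h,
$$
and let $\psi(x)=1-\frac14(\cos x-\cos x_1)^2$. On $[0,\pi]$ this function is nonnegative, increases up to $x_1$ and then decreases. It satisfies
\begin{equation}\label{psi}
1-\tfrac14(x-x_1)^2\le\psi(x)\le e^{-c(x-x_1)^2}.
\end{equation}
Given a weight $w$, an integer $N\ge2$ and real numbers $\varphi_j$ with $\sum|\varphi_j|=1$, we define
\begin{equation}\label{defb}
\varphi=\sum_{j=5N}^{6N}\varphi_j\sin jx,\qquad \delta=e^{-8L_N},\qquad \Phi=\delta\,\psi^N\varphi,\qquad b=\Phi' .
\end{equation}
The function $\Phi$ is a sine polynomial with frequencies in $[3N,8N]$, and $|\Phi|\le\delta$. Using \eqref{matrix} and $w(8N)\le8w(N)$, we obtain
\begin{equation}\label{small}
\Sigma^l_N(a+b)=\Sigma^l_N(a)\quad\mbox{for all $a$ and $l$},\qquad
\|b\|_w\le128N^2\delta e^{w(8N)}\le128N^{-6}.
\end{equation}

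The effect of $b$ on the exact spectrum is measured by
$$
\theta=\sqrt N\int_0^\pi\psi^{2N}\varphi^2\,dx .
$$
By \eqref{psi}, $\theta\le C$. Suppose that at most $n+1$ of the $\varphi_j$ are nonzero, and that their indices are at mutual distance at least $n'$, where $n'\le N$. Then
\begin{equation}\label{theta}
\theta\ge\frac{c}{n+1}-\frac{2\sqrt N}{n'} .
\end{equation}
Indeed, $\varphi^2$ is the sum of the constant $\frac12\sum\varphi_j^2\ge\frac1{2(n+1)}$ and of terms in $\cos mx$, $m\ge n'$, whose coefficients have moduli adding up to at most $1$. We have $\int_0^\pi\psi^{2N}\ge c/\sqrt N$ by \eqref{psi}, and $|\int_0^\pi\psi^{2N}\cos mx\,dx|\le2/m$ by one integration by parts.

We write $b_N$ for the perturbation with $\varphi=\sin5Nx$. For it, \eqref{theta} with $n=0$ and $n'=N$ gives $\theta\ge c$ when $N$ is large.

\begin{proposition}\label{create}
Let $0<d\le\frac12\min\{1,\bar h-h_1\}$. There is $\kappa>0$, depending only on $h$, $x_1$ and $d$, with the following property. If $b$ is given by \eqref{defb} and
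\begin{equation}\label{hyp}
8L_N\le\kappa g,\qquad g\le\kappa\xi,\qquad \xi\le\kappa\theta\sqrt N,\qquad \tau\le N,
\end{equation}
then $\Sigma^l(\alpha h+b)$ contains at least $\kappa g\ge1$ distinct points $i\tau+\alpha z$ with $|z+h_1|<d$.
\end{proposition}

\begin{proof}
All estimates are uniform for $|z+h_1|\le d$, with constants that depend only on $h$ and $x_1$. All error terms in complex-valued identities are holomorphic in $z$. Put
$$
\gamma=\frac{\delta\tau}{\xi},\qquad \chi=\frac{2\gamma^2\xi\theta}{\sqrt N}.
$$
For small $\kappa$, \eqref{hyp} and $\theta\le C$ give $g\ge1/\kappa$, $\eta\le2\kappa$, $\kappa^{-2}\le\xi\le\sqrt N$ and $\theta\ge1/\sqrt N$. Also $e^{-\kappa g}\le\delta\le\gamma\le1$ and $N\le e^{\kappa g}$. Hence
\begin{equation}\label{chi}
e^{-3\kappa g}\le\gamma^2/N\le\chi\le1 .
\end{equation}

\medskip
{\bf Step 1.} A first order system. Let $v_\pm=u_\pm/u_\pm(x_1)$. Evaluating the Wronskian at $x_1$, we find
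$$
\mathcal W=v_+'v_--v_+v_-'=2i\xi(1+O(\kappa)),\qquad
\mu:=\frac{2\lambda}{\mathcal W}=\frac\tau\xi(1+O(\kappa)).
$$
Write a solution of \eqref{ode} for $a=\alpha h+b$ as $u=c_+v_++c_-v_-$, with $u'=c_+v_+'+c_-v_-'$. The vector $\mathbf c=(c_+,c_-)^t$ satisfies
$$
\mathbf c'=\mu bZ\mathbf c,\qquad
Z=\begin{pmatrix}v_+v_-&v_-^2\\-v_+^2&-v_+v_-\end{pmatrix}.
$$
Direct multiplication gives $Z^2=0$ and $Z'Z=\mathcal WZ$. Set $\tilde{\mathbf c}=(I-\mu\Phi Z)\mathbf c$, so that $\mathbf c=(I+\mu\Phi Z)\tilde{\mathbf c}$. Since $b=\Phi'$, we get
$$
\tilde{\mathbf c}'=-\mu\Phi Z'\mathbf c=Y\tilde{\mathbf c},\qquad Y=-\mu\Phi Z'-\mu^2\mathcal W\,\Phi^2Z .
$$
Let $T$ be the propagator of this system from $0$ to $\pi$. As $\Phi(0)=\Phi(\pi)=0$, we have $\mathbf c(\pi)=T\mathbf c(0)$.

\medskip
{\bf Step 2.} The reflection coefficient. We prove that
\begin{equation}\label{refl}
T=I+O(\kappa),\qquad T_{12}=-i\chi(1+O(\kappa)).
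\end{equation}
On $[0,\pi]$, Lemma \ref{wkb} gives $|Z|+|Z'|/\xi\le Ce^{Cg|x-x_1|}$. Since $g\le\sqrt N$, \eqref{psi} gives
\begin{equation}\label{gauss}
\int_0^\pi\psi^Ne^{Cg|x-x_1|}|x-x_1|^j\,dx\le CN^{-(j+1)/2},\qquad j=0,1 .
\end{equation}
Thus $\int_0^\pi|Y|\le C\gamma\xi/\sqrt N=O(\kappa)$, and iteration of the integral equation yields
$$
T=I+\int_0^\pi Y+O(\gamma^2\xi^2/N).
$$
This proves the first part of \eqref{refl}. By the third condition in \eqref{hyp}, the remainder is $O(\kappa\chi)$. It remains to compute the two terms of $\int_0^\pi Y_{12}$.

For the quadratic term we use $|v_-^2-1|\le C\xi|x-x_1|e^{Cg|x-x_1|}$ and \eqref{gauss}:
$$
\mu^2\mathcal W\int_0^\pi\Phi^2v_-^2
=\mu^2\mathcal W\,\delta^2\Big(\frac\theta{\sqrt N}+O\Big(\frac\xi N\Big)\Big)
=i\chi(1+O(\kappa)).
$$

The linear term $\mu\int_0^\pi\Phi(v_-^2)'$ is a combination of the integrals
$$
\int_0^\pi\psi^Ne^{\pm ijx}(v_-^2)'\,dx,\qquad j\ge5N,
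$$
with coefficients whose moduli add up to at most $2\gamma$. Move the path to the arc $x=t\pm i\sin t$, $0\le t\le\pi$, which lies in $\mathcal R$. The function $\psi(x)e^{5ix}$ is a nonconstant polynomial in $\zeta=e^{ix}$. Its modulus is at most $1$ on $|\zeta|=1$, and less than $1$ at $\zeta=\pm1$. By the maximum principle and compactness, it is at most $e^{-c}$ on the upper arc. Hence $|\psi^Ne^{ijx}|\le e^{-cN}$ there, and the lower arc is treated by conjugation. Since $|(v_-^2)'|\le e^{C\xi}$ in $\mathcal R$, the linear term is $O(e^{C\sqrt N-cN})$. By \eqref{chi}, $g\le\sqrt N$ and $N\ge\kappa^{-4}$, this is $O(\kappa\chi)$. This proves \eqref{refl}.

\medskip
{\bf Step 3.} The eigenvalues. Let $R_0=v_-(0)/v_+(0)$ and $R_\pi=v_-(\pi)/v_+(\pi)$. The solution that vanishes at $0$ has $\mathbf c(0)=(R_0,-1)^t$, up to a factor. It vanishes at $\pi$ exactly when
\begin{equation}\label{char}
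R_0(T_{11}+R_\pi T_{21})=T_{12}+R_\pi T_{22}.
\end{equation}
By Lemma \ref{wkb},
\begin{align*}
R_0&=\exp\big(2i\xi x_1+2gx_1(z+h_1+O(\kappa))\big),\\
|R_\pi|&=\exp\Big(-2g\big(\pi(\bar h-h_1)+(\pi-x_1)\re(z+h_1)+O(\kappa)\big)\Big)\le e^{-g(\bar h-h_1)} .
\end{align*}
So $R_\pi=O(\kappa\chi)$ by \eqref{chi}, and \eqref{char} reads $R_0=-i\chi(1+O(\kappa))$. Taking logarithms, it holds if and only if, for some $j\in\mathbb Z$,
\begin{equation}\label{quant}
z+h_1+E(z)=\zeta_j:=\frac{\log\chi-i\pi/2-2i\xi x_1+2\pi ij}{2gx_1}.
\end{equation}
Here $E=O(\kappa)$ is holomorphic and does not depend on $j$.

By \eqref{chi}, the points $\zeta_j$ lie on a vertical line at distance $O(\kappa)$ from the origin. Their spacing is $\pi/(gx_1)$. If $\kappa$ is small in terms of $d$, at least $dgx_1/(2\pi)-1\ge\kappa g$ of them satisfy $|\zeta_j|\le d/2$, and $|E|<d/2$. For each of these, Rouch\'e's theorem gives a solution of \eqref{quant} in $|z+h_1|<d$. Different values of $j$ give different solutions.
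\end{proof}

\begin{proof}[Proof of Theorem \ref{th_neg}]
{\bf Step 1.} Reduction to a density statement. For $n\ge1$, let $\mathcal G_n$ be the set of nonconstant $a\in X^+$ for which \eqref{loss} holds with some $N\ge n$, some open disc $D$ and some $\e>(1-1/n)\e_*(a)$. Under a sufficiently small bounded perturbation, the number of eigenvalues in an open disc cannot decrease, and the number in a closed disc cannot increase. Hence $\mathcal G_n$ is open.

Every element of $\bigcap_n\mathcal G_n$ has the precise property in the statement, and \eqref{loss} rules out a pairing as in \eqref{agree}. By Baire's theorem it suffices to show that each $\mathcal G_n$ is dense in $X^+$.

Let $h$ be a positive nonconstant cosine polynomial. Such functions are dense in $X^+$. The reflection $x\mapsto\pi-x$ preserves the norms, the spectra and $\e_*$. After applying it if necessary, we can choose $x_1$, $\e$ and $0<d\le1/2$ with
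$$
(1-1/n)\e_*(h)<\e,\qquad \e+2d\le\bar h-h_1 .
$$
We show that $h+b_N\in\mathcal G_n$ for arbitrarily large $N$. By \eqref{small}, this proves density in $X_w^+$. For $X_\infty$ we use the weights $w(t)=k\log(1+t)$, each of which satisfies (i) and (ii).

Take $\alpha=1$, and let $D$ be the open disc of center $i\tau-h_1$ and radius $d$.

\medskip
{\bf Step 2.} There is $C_0$ such that, for all large $\tau$,
\begin{equation}\label{few}
\#\big(\Sigma(h)\cap D^{\e+d/2}\big)\le C_0\sqrt\tau .
\end{equation}
The points $i\tau+z$ of $D^{\e+d/2}$ satisfy $|z|\le\bar h$ and $\re z+\bar h\ge d/2$. If $l\le\tau-J_0$, then $\xi^2\ge J_0\tau$ and $\eta\le2/J_0$. For a large fixed $J_0$, Lemma \ref{wkb} shows that these blocks contribute nothing. With $\beta=2\|h\|_\infty$, the blocks with $l>\tau+2\beta$ contribute nothing by \eqref{near}. There remain at most $J_0+2\beta+1$ blocks. Each contributes $O(\sqrt\tau)$ eigenvalues, by Proposition \ref{block}(a) and \eqref{count}.

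\medskip
{\bf Step 3.} Comparison of the two counts. Let $\kappa$ be given by Proposition \ref{create}. Fix an integer $J\ge1/\kappa$ with $\kappa\sqrt J>2nC_0$, and put
$$
\tau=\big\lceil J(16L_N/\kappa)^2\big\rceil .
$$
Then $\tau=O(L_N^2)=o(N)$. For large $N$, consider the $J$ blocks $l=\tau-j$ with $J\le j<2J$. They satisfy
$$
J\tau\le\xi^2\le4J\tau,\qquad g\ge\tfrac12\sqrt{\tau/J}\ge8L_N/\kappa,\qquad g/\xi\le1/J\le\kappa .
$$
Since $\xi=o(\sqrt N)$ and $\theta\ge c$, all the conditions \eqref{hyp} hold for $b_N$. Summing over these blocks,
$$
\#\big(\Sigma(h+b_N)\cap D\big)\ge\tfrac12\kappa\sqrt{J\tau}>nC_0\sqrt\tau .
$$

On the other hand, $\Sigma_N(h+b_N)=\Sigma_N(h)$. We apply Theorem \ref{th_pos} to $h$ with the weight $t\mapsto t$. For large $N$, it shows that $\Sigma_N(h)$ and $\Sigma(h)$ agree within $d/2$ up to frequency $N-r$. By \eqref{few},
$$
\#\big(\Sigma_N(h+b_N)\cap D^\e\big)\le C_0\sqrt\tau .
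$$
Finally, by (ii) there are arbitrarily large $N$ with $\tau+1<\Lambda_N$. For large $N$ the function $h+b_N$ is positive and nonconstant, its mean is $\bar h$, and $(1-1/n)\e_*(h+b_N)<\e$. So it belongs to $\mathcal G_n$ for arbitrarily large $N$.
\end{proof}

\section{Some applications}\label{s5}

In this section the damping may depend on $N$ inside a fixed bounded set. The failure is then visible without counting multiplicities: an exact eigenvalue lies far from every computed one.

We take $h=2-\cos x$, $x_1=\pi/2$ and $d=1/8$, so that $\bar h-h_1=2/\pi>1/2$. Let $\kappa$ be given by Proposition \ref{create}, and put
$$
a_0=\alpha(2-\cos x),\qquad z_\tau=i\tau-\alpha h_1 .
$$
By Lemma \ref{wkb} there is an absolute constant $\eta_1>0$ such that
\begin{equation}\label{hole}
\dist\big(z_\tau,\Sigma^l(a_0)\big)>\alpha/2\qquad\mbox{if $l<\tau$ and $\eta\le\eta_1$.}
\end{equation}

\subsection{Damped string}

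The gap condition of \cite{AC} restricts the size of the damping. The next theorem removes this restriction for the string and gives the cost of doing so.

\begin{theorem}\label{string}
\begin{itemize}
\item[(i)] For $0<\e\le1$ there is $C(\e)$ such that, if $M\ge1$ and $\|a\|_\infty\le M$, then $\Sigma^0(a)$ and $\Sigma_N^0(a)$ agree within $\e M$ up to frequency $N-e^{C(\e)M}$.
\item[(ii)] There are $c,C>0$ with the following property. If $M\ge C$ and $CM^2\le N\le e^{cM}$, there are a cosine polynomial $a$ with $0<a\le M$ and an eigenvalue $\nu\in\Sigma^0(a)$ such that
$$
|\nu|\le CM,\qquad \dist\big(\nu,\Sigma_N^0(a)\big)\ge M/16 .
$$
\end{itemize}
\end{theorem}

Thus, for fixed $\e<1/16$ and large $M$, the least number $r$ of discarded frequencies that gives accuracy $\e M$ for all $N$ and all $0\le a\le M$ satisfies $\log r\asymp M$.

\begin{proof}
For $l=0$ we have $m_\tau\le54\beta+1$. Part (i) is then Proposition \ref{block}(b) with $w=0$ and $\beta=2M$.

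For (ii), take $\alpha=M/4$ and $\tau=C_1\alpha$, where $C_1=\max\{1/\kappa,2/\eta_1\}$. Then $\xi=\tau$, $g=\alpha$ and $\eta\le\eta_1$, so \eqref{hole} holds. Let $a=a_0+b_N$, with $w=0$. Conditions \eqref{hyp} hold when $CM^2\le N\le e^{\kappa M/32}$, and $0<a\le M$ by \eqref{small}. Proposition \ref{create} gives $\nu\in\Sigma^0(a)$ with $|\nu-z_\tau|<\alpha/8$.

Next apply Proposition \ref{block}(b) to $a_0$, with the weight $t\mapsto t$, $\beta=10\alpha$, $\e=1/80$ and $\Lambda=\tau+\alpha$. The left side of \eqref{crit} is at least $N-O(M)$ and the right side is $O(M)$. So $\Sigma_N^0(a)=\Sigma_N^0(a_0)$ agrees with $\Sigma^0(a_0)$ within $\alpha/8$ up to frequency $\tau+\alpha$. By \eqref{hole}, it has no point within $3\alpha/8$ of $z_\tau$. Its distance to $\nu$ is therefore at least $\alpha/4=M/16$.
\end{proof}

\subsection{Damped wave equation on the square}

\begin{theorem}\label{square}
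There is $\alpha_0>0$ such that the following holds for $0<\alpha\le\alpha_0$, with a constant $C=C(\alpha)$. Let $w$ be a weight with $w(t)=o(\sqrt t)$. For all large $N$, the damping $a=a_0+b_N$ is positive, satisfies $\|a-a_0\|_w\le1/N$, and has an eigenvalue $\nu\in\Sigma(a)$ with
$$
|\nu|\le CL_N^2,\qquad \dist\big(\nu,\Sigma_N(a)\big)\ge\alpha/4 .
$$
\end{theorem}

\begin{proof}
Let $\alpha_0=\min\{1/14,\kappa/2,\eta_1/4\}$, and let $\tau$ be the least element of $\mathbb N+\frac12$ with $\kappa\alpha\sqrt\tau\ge8L_N$. If $l<\tau$, then $\xi^2\ge\tau/2$, so $\eta\le2\alpha+\sqrt{2/\tau}\le\eta_1$ for large $N$ and \eqref{hole} applies. If $l>\tau$, then by \eqref{near} every $\lambda\in\Sigma^l(a_0)$ satisfies $|\im\lambda|\ge\tau+\frac12-6\alpha>\tau+\alpha/2$. Hence
\begin{equation}\label{hole2}
\dist\big(z_\tau,\Sigma(a_0)\big)>\alpha/2 .
\end{equation}

In the block $l=\tau-\frac12$ we have
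\begin{equation}\label{oneblock}
\xi\le\sqrt\tau=O(L_N),\qquad g\ge\alpha\sqrt\tau\ge8L_N/\kappa,\qquad g/\xi\le2\alpha\le\kappa .
\end{equation}
Since $L_N=o(\sqrt N)$, conditions \eqref{hyp} hold for large $N$. So there is $\nu\in\Sigma(a)$ with $|\nu-z_\tau|<\alpha/8$.

By Theorem \ref{th_pos} with the weight $t\mapsto t$, the list $\Sigma_N(a)=\Sigma_N(a_0)$ agrees with $\Sigma(a_0)$ within $\alpha/8$ up to frequency $N-r>\tau+\alpha$. With \eqref{hole2} this gives the distance bound. The other assertions follow from \eqref{small}.
\end{proof}

\begin{remark}
In \cite[Section 3]{AC} it is proposed to estimate $r$ by comparing the computed spectra of orders $N$ and $2N$. On the square this test can be misleading. For $a=a_0+b_{2N}$ both computed spectra are those of $a_0$. For any fixed tolerance they therefore agree with each other up to frequency $N-O(1)$, although both miss an eigenvalue of size $O(L_N^2)$.
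\end{remark}

\subsection{Other numerical methods}

Finite element, finite difference and collocation schemes read the damping through finitely many linear functionals, such as integrals or point values. The standard adversary argument of information-based complexity \cite{TWW} extends the obstruction to all of them.

\begin{theorem}\label{any}
Let $0<\alpha\le\alpha_0$ and $k\in\mathbb N$. There are $C$ and $n_0$ with the following property. For any $n\ge n_0$ real linear functionals on $C^k[0,\pi]$, there is a cosine polynomial $b$ in their common kernel such that $\|b\|_{C^k}\le1/n$, $a_0+b>0$, and some $\nu\in\Sigma(a_0+b)$ satisfies
$$
|\nu|\le C(\log n)^2,\qquad \dist\big(\nu,\Sigma(a_0)\big)\ge3\alpha/8 .
$$
\end{theorem}

\begin{proof}
In \eqref{defb} take $w(t)=k\log(1+t)$ and $N=n^6$. Allow $\varphi_j\ne0$ only for the $n+1$ indices $j=5N+in^5$, $0\le i\le n$. Since $b$ depends linearly on these coefficients, we can choose them, with $\sum|\varphi_j|=1$, so that all $n$ functionals vanish on $b$. By \eqref{theta}, $\theta\ge c/n$ for large $n$, and so $\theta\sqrt N\ge cn^2$.

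Choose $\tau$ and $l$ as in the proof of Theorem \ref{square}. Since $L_N=O(\log n)$, \eqref{oneblock} shows that \eqref{hyp} holds for large $n$. The conclusion follows from Proposition \ref{create}, \eqref{hole2} and \eqref{small}.
\end{proof}

Consider a deterministic method that uses $n$ linear measurements of the damping, possibly chosen adaptively. Apply the theorem to the functionals that it uses on the input $a_0$. The method then returns the same list for $a_0$ and for $a_0+b$. If this list has no point within $\alpha/8$ of $\nu$, it misses an eigenvalue of $a_0+b$. If it has one, that point is at distance at least $\alpha/4$ from $\Sigma(a_0)$. The projection method uses $2N+1$ measurements and reaches frequency $c(\log N)^2$. So, for small tolerances, its range has the best possible order on balls of $C^k$.

\section{Conclusions}

For dampings on the square that depend on one variable, and weights with $w(t)=o(\sqrt t)$, the uniform range of the projection method at a small fixed tolerance has order $(w(N)+\log N)^2$. The range $N-r$ of the one-dimensional theory persists for Gevrey orders below $2$ and can fail for every order above $2$. For the string it persists for all bounded dampings, with $r$ exponential in their size.

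Some questions remain open. For bounded dampings that depend on both variables, Remark \ref{twovar} and Theorem \ref{square} only place the uniform range between $\log N$ and $(\log N)^2$. At Gevrey order $2$ we obtain the range $cN$, but not $N-r$. For a single damping our counterexample uses multiplicities, and we do not know whether the two spectra can also stay apart as sets. Finally, the lost eigenvalues need not be the rightmost ones, so these examples do not show that the computed spectral abscissa is wrong.

\end{document}
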